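\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[margin=0.9in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\calE}{\mathcal E}
\newcommand{\calS}{\mathcal S}
\newcommand{\ball}{\operatorname{Ball}}

\begin{document}
\title{\Large\bf Counting even subgraphs of bounded weight in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sampler for a Gibbs distribution can be used to count the objects of weight at most $t$, provided that their number $N(t)$ is close to the Chernoff bound $B(t)=\inf_{\beta\ge0}e^{\beta t}Z(\beta)$. This condition is usually derived from log-concavity or from a local central limit theorem. We consider the \emph{even subgraphs} of a graph, where neither is available. These are the words of its cycle code, and the terms in the high-temperature expansion of the Ising model.

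We show that $N(t)\ge B(t)/m^C$ for every graph with $m\ge2$ edges, all positive edge weights, and every threshold $t\ge0$, where $C$ is a (very large) absolute constant. This gives a fully-polynomial randomized approximation scheme for $N(t)$, and a polynomial-time almost-uniform sampler, with the weights and the threshold written in binary. It also shows that $N(t)$ is log-concave up to a polynomial factor, which extends the polynomial bound on the number of near-shortest cycles to all weight scales.
\end{abstract}

\section{Introduction}
Sampling algorithms typically put a soft penalty on the weight of an object, whereas counting problems often come with a hard constraint. Formally, let $\Omega$ be a finite set with a \emph{Hamiltonian} $H:\Omega\to\mathbb R_{\ge0}$. For $\beta\ge0$, the \emph{Gibbs distribution} and the \emph{partition function} are
$$
\mu_\beta(F)=\frac{e^{-\beta H(F)}}{Z(\beta)},\qquad\qquad Z(\beta)=\sum_{F\in\Omega}e^{-\beta H(F)}.
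$$
We would like to recover the \emph{counts} $c_x=|H^{-1}(x)|$, or the \emph{cumulative counts} $N(t)=\sum_{x\le t}c_x$. The partition function gives the upper bound
$$
N(t)\le B(t):=\inf_{\beta\ge0}e^{\beta t}Z(\beta).
$$

Harris \& Kolmogorov \cite{HK} developed near-optimal black-box algorithms to estimate the counts from Gibbs samples. (Their $\beta$ has the opposite sign. See \cite{GLYYZ} for recent work on estimating $Z$ itself.) The cost of estimating $c_x$ depends inversely on the parameter
$$
\Delta(x)=\sup_{\beta\ge0}\mu_\beta(H=x)=c_x/B(x).
$$
Thus a sampler yields an efficient counting algorithm once the Chernoff bound is known to be nearly tight. In the applications in \cite{HK}, this comes from log-concavity of the counts or from a local central limit theorem.

In this work we treat a classical Gibbs distribution which has neither property in general. Let $G=(V,E)$ be a graph with $m\ge2$ edges and weights $w:E\to\mathbb R_{>0}$. Loops and parallel edges are allowed, and isolated vertices are discarded. An \emph{even subgraph} is a set $F\subseteq E$ in which every vertex has even degree. From now on, $\Omega$ is the set of even subgraphs and $H(F)=w(F)$. The counts $c_x$ then form the weight distribution of the cycle code of $G$. For unit weights, they are the coefficients of the high-temperature series of the Ising model on $G$. Jerrum \& Sinclair \cite{JS} showed how to sample from $\mu_\beta$ for every $\beta\ge0$.

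Individual counts are out of reach for binary weights: when $G$ consists of loops, deciding whether $c_x>0$ is the Subset Sum problem. So we study the cumulative counts.

\subsection{Our contributions}
Our main result is a converse to the Chernoff bound, with no assumption on the graph or the threshold.

\begin{theorem}\label{th:main}
There is an absolute constant $C$ such that, for every graph with $m\ge2$ edges and positive weights, and every $t\ge0$,
$$
B(t)/m^C\le N(t)\le B(t).
$$
\end{theorem}

Our proof gives a very large value of $C$, and we make no attempt to optimize it. Some polynomial loss is necessary: for $m$ parallel edges of unit weight and $t<2$, we have $N(t)=1$ and $B(t)\ge\binom m2^{t/2}$. The analogous statement for general binary linear codes fails by an exponential factor. Indeed, if $t$ is just below the minimum distance of an asymptotically good code of length $m$, then $N(t)=1$ and $B(t)\ge|\Omega|^{t/m}$.

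Theorem~\ref{th:main} has some purely combinatorial consequences. We write $\partial F$ for the set of odd-degree vertices of an edge set $F$.

\begin{corollary}\label{cor:structure}
In the setting of Theorem~\ref{th:main}, the following hold for all $s,t\ge0$:\\
(a) $N(\theta s+(1-\theta)t)\ge m^{-C}N(s)^\theta N(t)^{1-\theta}$ for $\theta\in[0,1]$.\\
(b) $N(\alpha t)\le(m^CN(t))^\alpha$ for $\alpha\ge1$.\\
(c) For any $U\subseteq V$, at most $m^CN(t)$ edge sets $F$ have $\partial F=U$ and $w(F)\le t$.
\end{corollary}

Taking $t$ to be half the weighted girth in (b) shows that there are $m^{O(\alpha)}$ cycles within a factor $\alpha$ of the shortest. Up to the constant in the exponent, this is a theorem of Subramanian \cite{Sub}; see \cite{CCZ,Streit} for recent developments. Part (b) extends it to thresholds where $N(t)$ is already exponentially large. Part (c) says that the ball around the origin contains as many codewords as any other ball of the same radius, up to a polynomial factor.

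\subsection{Algorithmic sampling-to-counting}
Combining Theorem~\ref{th:main} with the sampler of \cite{JS} gives our main algorithmic result.

\begin{theorem}\label{th:fpras}
Given a graph, positive rational weights and a rational threshold $t\ge0$, all written in binary, there is a fully-polynomial randomized approximation scheme (FPRAS) for $N(t)$. Moreover, we can sample a uniform even subgraph of weight at most $t$, up to total variation distance $\eps$, in time polynomial in the input size and $\log\frac1\eps$.
\end{theorem}

When $G$ consists of loops, this is the FPRAS for \#Knapsack \cite{MS,Dyer}. When $t$ is at most a constant multiple of the girth, the solutions can be enumerated in polynomial time using \cite{Sub}. We are not aware of an earlier polynomial-time algorithm for general graphs and thresholds, even with unit weights. Note that a global constraint can make the Ising model intractable, as happens when the magnetization is fixed \cite{CDKP}.

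For unit weights, the black-box algorithm of \cite{HK} can be used without modification.

\begin{theorem}\label{th:blackbox}
For unit weights, all the values $N(0),\dots,N(m)$ can be estimated simultaneously to relative error $\eps$, with probability at least $1-\gamma$, from the sizes of $\operatorname{poly}(m)\,\eps^{-2}\log^2\frac2\gamma$ Gibbs samples at adaptively chosen temperatures.
\end{theorem}

\subsection{Overview}
Choose $\beta$ so that $t$ is the median weight, and rescale so that $\beta=1$. The ratio $N(t)/(e^tZ(1))$ is the expectation of $\one_{y\ge0}e^{-y}$, where $y=t-w(F)$ is the \emph{slack} of a sample $F$. So we must rule out a hole in the weight distribution just below $t$.

We delete edges at random over time, always sparing the edges of $F$. Conditional on the surviving graph, $F$ has a Gibbs distribution whose parameter $b$ decreases from $1$ to $0$. A canonical-path argument shows that, with inverse-polynomial probability, a constant fraction of the even subgraphs of the final graph lie on each side of $t$. We then work backwards from $b=0$ to $b=1$. To pass from $b$ to $b'$, we need to make the slack small on the scale $1/(b'-b)$.

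There can be $\Theta(\log m)$ dyadic scales, so we cannot afford a polynomial loss on each of them. We measure progress by a \emph{size} $S$, which is $b$ times the amount by which the mean weight of a surviving even subgraph exceeds $t$.

\paragraph{Small sizes.} While $S$ is polylogarithmic, every even subgraph is a sum of a few short ones, up to a small list of remainders. This forces many solutions to lie near the threshold. The details appear in Section~\ref{sec:small}.

\paragraph{Large sizes.} The main step, in Section~\ref{sec:large}, passes from size $S$ to size $S^{1+\Omega(1)}$ at a cost of $S^{O(1)}$. These costs multiply to a polynomial. If the graph has many disjoint short even subgraphs, we use up the slack by toggling them, as in a knapsack problem.

If it does not, then the surviving cycles must run through regions where balls grow quickly. These regions are covered by a small number of balls of radius $O(\log S)$. We toggle a constant number of \emph{paths}, whose weights are tuned to the slack. Since there are many more candidate paths than balls, the Moore bound lets us choose them so that each ball contains an even number of endpoints. The parity defects can then be repaired inside the balls.

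\section{Preliminaries}\label{sec:prelim}
All implied constants are absolute. Since $B(t)\le2^m$, we may assume that $m$ is sufficiently large. We write $L=\log m$ and $\phi(x)=\min\{x,x^2\}$, and $\oplus$ denotes symmetric difference.

For $A\subseteq E$, let $\Omega(A)$ be the set of even subgraphs contained in $A$. Let $\mu_{A,b}$ and $Z_A(b)$ be its Gibbs distribution and partition function at parameter $b$. For an edge set $F$, let $\chi_e(F)=-1$ if $e\in F$ and $\chi_e(F)=1$ otherwise. The \emph{signed weight} of $P\subseteq E$ and the \emph{slack} are
$$
s_P(F)=\sum_{e\in P}w_e\chi_e(F)=w(F\oplus P)-w(F),\qquad\qquad y(F)=t-w(F).
$$
Taking $F$ uniformly from $\Omega(A)$, we define
$$
\xi(A)=\E[w(F)]-t,\qquad f(A)=\Pr[y\ge0],\qquad\Lambda_A(b)=\log\E\bigl[e^{b(\xi(A)+y)}\bigr].
$$
Here $\E[w(F)]$ is half the total weight of the non-bridge edges of $A$, so $\xi(A)$ is nondecreasing in $A$. The function $\Lambda_A$ is convex and nonnegative, with $\Lambda_A(0)=0$. The density of $\mu_{A,b}$ with respect to the uniform distribution is $e^{b(\xi(A)+y)-\Lambda_A(b)}$. Consequently,
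\begin{align}
\psi_b(A):=\E_{\mu_{A,b}}\bigl[\one_{y\ge0}e^{-by}\bigr]&=f(A)\,e^{b\xi(A)-\Lambda_A(b)},\label{eq:psi}\\
\mu_{A,b}(y\le g)&\le e^{b(\xi(A)+g)-\Lambda_A(b)}\qquad\text{for all $g$}.\label{eq:tail}
\end{align}

We use the Moore bound in the following form \cite{AHL}: a multigraph with $n$ vertices and at least $dn$ edges, where $d\ge3/2$, has a cycle of length $O(1+\frac{\log n}{\log d})$.

\subsection{Correlation inequalities}
\begin{lemma}\label{lem:pos}
Let $A\subseteq E$ and $b,\theta\ge0$. Define edge lengths $\ell_e=w_e\,\E_{\mu_{A,b+\theta}}[\chi_e]$ for $e\in A$.\\
(a) For $P\subseteq A$ and $U\subseteq V$, we have $\sum_{F\subseteq A,\ \partial F=U}e^{-bw(F)\pm\theta s_P(F)/2}\le Z_A(b)e^{\theta\ell(P)/2}$.\\
(b) $w_e\tanh((b+\theta)w_e/2)\le\ell_e\le w_e$.\\
(c) $\E_{\mu_{A,b}}[e^{\theta s_P/2}]$ is nondecreasing in $P\subseteq E$.\\
(d) For $P\subseteq A$, we have $\E_{\mu_{A,b}}[e^{-bs_P/2}]\le\exp\bigl(-\frac19\sum_{e\in P}\phi(bw_e)\bigr)$.
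\end{lemma}
\begin{proof}
Let $z(h)$ be the average of $\exp(\sum_eh_e\chi_e)$ over $\Omega(A)$. The distribution $\mu_{A,b}$ corresponds to $h=bw/2$. The functions $\chi_e$ are characters of the group $\Omega(A)$, so any product of them has average $0$ or $1$. Thus $z$ has nonnegative Taylor coefficients, and $z(h)\le z(h')$ whenever $|h|\le h'$ coordinatewise. This gives (c).

By the second Griffiths inequality \cite{KS}, each $\partial_e\log z(h)$ is nondecreasing in every coordinate of $h\ge0$. Setting all coordinates other than $h_e$ to zero gives (b).

The sets $F$ in (a), if there are any, form a coset of $\Omega(A)$, and passing to a coset only changes the signs of the $h_e$. So the sum is at most $Z_A(b)\,z(bw/2+\theta w\one_P/2)/z(bw/2)$. Along the segment between these two arguments, $\partial_e\log z\le\ell_e/w_e$. This gives (a).

Finally, expanding $e^{h_e\chi_e}=(1+\chi_e\tanh h_e)\cosh h_e$ for $e\in P$ shows that $z(h)\ge z(h\one_{E\setminus P})\prod_{e\in P}\cosh h_e$ for $h\ge0$. Since $\log\cosh(x/2)\ge\phi(x)/9$, this gives (d).
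\end{proof}

Thus the signed weight of $P$ rarely exceeds $\ell(P)$ by much. These lengths can be far smaller than the weights when $P$ consists of many light edges.

\subsection{Series reduction}
Two non-bridge edges of $A$ are \emph{in series} if they define the same character on $\Omega(A)$. To \emph{reduce} $A$, we delete its bridges, contract all but one edge of each series class, and give the remaining edge the total weight of its class. This preserves the even subgraphs and their weights. Every component of a reduced graph is $3$-edge-connected. Such a graph has three spanning forests (maximal acyclic sets) with no edge common to all three \cite{Jaeger}. So its edges can be split into three sets, on each of which the $\chi_e$ are independent uniform signs when $F$ is uniform.

\begin{lemma}\label{lem:series}
Let $W_1,W_2,\dots$ be the weights of the series classes of $A$.\\
(a) $\frac19\sum_j\phi(bW_j)\le\Lambda_A(b)\le\frac12\sum_j\phi(bW_j)$. In particular, $\Lambda_A(cb)\le5c^2\Lambda_A(b)$ for $c\ge1$.\\
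(b) At least a $1/108$ fraction of $\Omega(A)$ has weight at least $t+\xi(A)$.\\
(c) Let $b>0$ and $\ell_e=w_e\E_{\mu_{A,b}}[\chi_e]$. If $A$ has no bridges, then $\ell(A)\le2\Lambda_A(2b)/b$. If $A$ is reduced, then also $\sum_e(\ell_e/w_e)^2\le3b\,\ell(A)$.
\end{lemma}
\begin{proof}
We have $Y:=\xi(A)+y=\frac12\sum_jW_j\chi_j$. The lower bound in (a) follows as in Lemma~\ref{lem:pos}(d). H\"older's inequality over the three sets gives $\Lambda_A(b)\le\frac13\sum_j\log\cosh(3bW_j/2)$, and hence the upper bound.

For (b), $Y$ is a sum of three orthogonal Rademacher sums, so $\E[Y^4]\le27\,\E[Y^2]^2$. Any nonzero mean-zero variable has $\Pr[Y\le0]\ge\E[Y^2]^2/(4\E[Y^4])$.

For (c), convexity gives $\ell(A)=2\Lambda_A'(b)\le2\Lambda_A(2b)/b$. The relative entropy of $\mu_{A,b}$ from the uniform distribution is $b\Lambda_A'(b)-\Lambda_A(b)\le b\ell(A)/2$. By subadditivity of entropy and Pinsker's inequality, it is at least the sum of $\frac12(\ell_e/w_e)^2$ over any one of the three sets.
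\end{proof}

We also need a packing bound of Erd\H{o}s--P\'osa type (compare \cite{PW}); see Appendix~\ref{app:pack} for the proof.

\begin{lemma}\label{lem:pack}
If $n$ edges of a reduced graph with at most $m$ edges are marked, then there are $\Omega(n/L)$ edge-disjoint even subgraphs which each contain a marked edge.
\end{lemma}

\subsection{The deletion process}
If $N(t)\ge|\Omega|/2$, then Theorem~\ref{th:main} holds because $B(t)\le Z(0)=|\Omega|$. Otherwise, by continuity, there is $\beta>0$ with $\mu_\beta(y\ge0)=1/2$. We rescale $w$ and $t$ so that $\beta=1$.

Draw $F$ from $\mu_1$. Give each edge $e\notin F$ an independent exponential lifetime of rate $w_e$, and let the edges of $F$ live forever. For $b\in[0,1]$, let $A_b$ be the set of edges alive at time $1-b$. Thus $A_1=E$, and $A_b$ shrinks as $b$ decreases. The \emph{history at $b$} is the family $(A_{b'})_{b'\ge b}$.

\begin{lemma}\label{lem:process}
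(a) Given the history at $b$, the distribution of $F$ is $\mu_{A_b,b}$.\\
(b) Let $b'=b+\tau$, and let $\pi$ be the distribution which keeps each edge $e\in A_{b'}$ independently with probability $e^{-\tau w_e}$. Given the history at $b'$, the pair $(F,A_b)$ takes the value $(F,A)$ with probability $\one_{F\subseteq A}\,e^{-bw(F)}\pi(A)/Z_{A_{b'}}(b')$.\\
(c) Given the history at $b'$, the set $A_b$ is stochastically dominated by the set which keeps each $e\in A_{b'}$ independently with probability $e^{-\tau w_e/2}$.
\end{lemma}
\begin{proof}
Compare with the process in which no edge is spared. Over a time interval of length $\tau$, the likelihood ratio given $F$ is $e^{\tau w(F)}$ if $F$ survives, and zero otherwise. This gives (a) and (b).

So $A_b=A$ with probability proportional to $\pi(A)Z_A(b)$. By Lemma~\ref{lem:pos}(a) with $\theta=0$, adding an edge at most doubles $Z_A(b)$. Hence, given the status of all other edges, $e$ is present with probability at most $\frac{2x}{1+x}\le\sqrt x$, where $x=e^{-\tau w_e}$.
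\end{proof}

Applying part (c) to the edges of weight above $m^2$, we get
\begin{equation}\label{eq:top}
\Pr[\xi(A_{1/2})>m^3]\le me^{-m^2/4}.
\end{equation}

The next lemma is our starting point. It uses the canonical paths of \cite{JS} in the manner of Guo \& Jerrum \cite{GJ} and Feng, Guo \& Wang \cite{FGW}; see Appendix~\ref{app:paths} for the proof.

\begin{lemma}\label{lem:start}
With probability $\Omega(m^{-3})$, we have $\frac14\le f(A_0)\le\frac34$.
\end{lemma}

The set $A_0$ is the random-cluster configuration, coupled with $F$ as in \cite{GrJ}. Random deletion is dual to Karger's contraction algorithm \cite{Karger}, and was used for near-minimum circuits in \cite{CCZ}.

For an event $\calE$, define
$$
\Psi_b(\calE)=\E\bigl[\one_\calE\one_{y\ge0}e^{-by}\bigr],
$$
and write $\Psi_b$ when there is no restriction. Since $\Psi_1=N(t)/(e^tZ(1))$, \emph{our goal is to show that $\Psi_1\ge m^{-O(1)}$}. By Jensen's inequality,
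\begin{equation}\label{eq:jensen}
\Psi_{b'}(\calE)\ge\Psi_b(\calE)^{b'/b}\qquad\text{for $0<b\le b'$}.
\end{equation}
So it is enough to show that $\Psi_b\ge m^{-O(1)}$ for some $b\ge1/2$.

\section{Reaching polylogarithmic size}\label{sec:small}
Let $S_*=L^{10010}$. In this section we show the following.

\begin{theorem}\label{th:small}
Either $\Psi_{1/2}\ge m^{-O(1)}$, or there is $b\in(0,\frac12]$ with $\Psi_b\bigl(\xi(A_b)\ge S_*/b\bigr)\ge m^{-O(1)}$.
\end{theorem}

We say that a set $A$ is \emph{regular at $b$} if its size $S=b\xi(A)$ satisfies
$$
L\le S\le S_*,\qquad\Lambda_A(b)\le11S,\qquad f(A)\le\exp(-S/L^{0.1}).
$$

\begin{lemma}\label{lem:regular}
Suppose that $A$ is regular at $b$ and $\psi_b(A)\ge\exp(-L^{1.1})$. Then at least an $L^{-O(1)}$ fraction of the set $\calS=\{F\in\Omega(A):y\ge0\}$ has $y\le9L^{0.8}/b$.
\end{lemma}
\begin{proof}
Delete the bridges of $A$. Take the lengths $\ell$ of Lemma~\ref{lem:pos} with $\theta=L^{0.4}b$, and let $r=L^{0.8}/b$ and $M=SL^{-0.4}$. By Lemma~\ref{lem:series}, we have $\ell(A)=O(L^{0.4}S/b)=O(Mr)$.

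We claim that every $D\in\Omega(A)$ can be written as $D_0\oplus D_1\oplus\dots\oplus D_n$. Here $n=O(M)$ is fixed, $D_1,\dots,D_n$ are even subgraphs of length at most $8r$, and $D_0$ comes from a fixed list of size $e^{O(M\log M)}$.

Among the vertices which lie on a cycle longer than $r$, choose a maximal set of \emph{centers} at pairwise distance more than $r$. Viewing edges as intervals, the balls of radius $r/2$ around the centers are disjoint and have length at least $r/2$. So there are $O(M)$ centers. For each of the vertices under consideration, fix a path of length at most $r$ to a center. Also fix a shortest path between any two centers in the same component.

Now decompose $D$ into cycles. Those of length at most $r$ can be grouped into $O(M)$ even subgraphs of length at most $2r$. Cut the other cycles into $O(M)$ pieces, each of which is a path of length at most $2r$ or a single edge longer than $r$. Extend both ends of every piece to their centers. This does not change the sum, since each extension is used twice. A short extended piece, together with the fixed path between its centers, is an even subgraph of length at most $8r$. What remains is determined by $O(M)$ pairs of centers and a subset of the $O(M)$ edges longer than $r$. This proves the claim.

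Suppose that $|(\calS\oplus D)\setminus\calS|\le|\calS|/(2n)$ for every even subgraph $D$ of length at most $8r$. By the triangle inequality, every $D\in\Omega(A)$ then has $|(\calS\oplus D)\cap(\calS\oplus D_0)|\ge|\calS|/2$. Sum this over all $D$ which share the most common remainder $D_0$. The sum is at most $|\calS|^2$, so $f(A)\ge e^{-O(M\log M)}$. This contradicts regularity, since $\log M=O(\log L)$.

Hence there is an even subgraph $D$ of length at most $8r$ such that $y(F)<s_D(F)$ for at least a $\frac1{2n}$ fraction of $\calS$. By Lemma~\ref{lem:pos}(a), we have $\mu_{A,b}(s_D>9r)\le\exp(-L^{1.2}/2)$. Every member of $\calS$ has probability at least $\psi_b(A)/|\calS|$. So the fraction of $\calS$ with $s_D>9r$ is at most $\exp(L^{1.1}-L^{1.2}/2)\le\frac1{4n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:small}]
Let $K=\lceil\log L\rceil$ and $b_i=\frac12(1-1/K)^i$, where $i$ runs from $0$ until $b_i\le m^{-3}$. There are $O(KL)$ indices. Write $A^i=A_{b_i}$, $\xi_i=\xi(A^i)$, $S_i=b_i\xi_i$ and $\tau_i=b_i-b_{i+1}=b_i/K$. We claim that, with probability $\Omega(m^{-3})$, the following hold for all $i$ and a suitable constant $C_1\ge1$:
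\begin{itemize}
\item[(H1)] $\xi_0\le m^3$.
\item[(H2)] Under $\mu_{A^i,b_i}$, both events $y\ge0$ and $y<0$ have probability at least $m^{-10}$.
\item[(H3)] $\Lambda_{A^i}(\tau_i)\le C_1\bigl(\tau_i(\xi_i-\xi_{i+1})+L\bigr)$.
\end{itemize}
For (H1) we use (\ref{eq:top}). For (H2), note that $\mu_{A^i,b_i}(y\ge0)$ is the conditional expectation of $f(A_0)$. So the probability that (H2) fails at $i$ while the event of Lemma~\ref{lem:start} holds is at most $4m^{-10}$. For (H3), note that $2(\xi_i-\xi_{i+1})$ is at least the total weight of the series classes of $A^i$ which lose an edge. With $x_j=\tau_iW_j$, Lemmas~\ref{lem:process}(c) and~\ref{lem:series}(a) give
$$
\E\bigl[e^{-2\tau_i(\xi_i-\xi_{i+1})}\mid A^i\bigr]\le\prod_j\bigl(1-(1-e^{-x_j/2})(1-e^{-x_j})\bigr)\le e^{-\Omega(\sum_j\phi(x_j))}\le e^{-\Omega(\Lambda_{A^i}(\tau_i))}.
$$
By Markov's inequality, (H3) fails at $i$ with probability at most $m^{-10}$. This proves the claim.

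Consider such a history. From (H2), (\ref{eq:tail}) and (\ref{eq:psi}) we get
\begin{equation}\label{eq:h2}
\Lambda_{A^i}(b_i)\le S_i+10L,\qquad\qquad\psi_{b_i}(A^i)\ge m^{-10}f(A^i).
\end{equation}
Also, (H2) and the Cauchy--Schwarz inequality give $m^{-20}\le f(A^i)e^{\Lambda_{A^i}(2b_i)}$. So, by Lemma~\ref{lem:series}(a), we have $f(A^i)\ge m^{-240}$ whenever $S_i\le L$.

Let $i_0$ be the first index with $S_i\le S_*$, and let $i_1\ge i_0$ be the first index from there on with $f(A^i)\ge m^{-240}$. Both exist by (H1). For $i_0\le i<i_1$ we have $L<S_i\le S_*$. Since $\xi_i$ is nonincreasing, $i_1-i_0=O(K\log L)$, and $\xi_i$ varies by a factor of at most $S_*$ on this range.

Call an index $i$ in this range \emph{calm} if $\xi_i-\xi_{i+1}\le\xi_i/(2C_1)$. All but $O(\log L)$ of them are calm. For calm $i$, the Chernoff bound and (H3) give
$$
f(A^i)\le e^{\Lambda_{A^i}(\tau_i)-\tau_i\xi_i}\le e^{C_1L-S_i/(2K)}.
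$$
Since also $f(A^i)\le e^{-L}$, it follows that $\log(1/f(A^i))\ge\Omega(S_i/K)$. Together with (\ref{eq:h2}), this shows that $A^i$ is regular at $b_i$.

There are $m^{o(1)}$ possibilities for $i_0$, $i_1$ and the set $I$ of calm indices; fix the most likely one. Let $\calE_i$ be the event that $A^j$ is regular at $b_j$ for all $j\in I$ with $j\le i$, and that $S_{i_0-1}>S_*$ if $i_0>0$. For $i_0\le i\le i_1$, this event depends only on the history at $b_i$. Put $a_i=\Psi_{b_i}(\calE_i)$. By (\ref{eq:h2}), we have $a_{i_1}\ge m^{-O(1)}$.

We now decrease $i$ down to $i_0$, using $\calE_i\subseteq\calE_{i-1}$. There are two cases.
\begin{itemize}
\item If $i\notin I$, then $a_{i-1}\ge a_i^{K/(K-1)}$ by (\ref{eq:jensen}).
\item If $i\in I$ and $a_i\ge2\exp(-L^{1.1})$, then at least half of $a_i$ comes from histories to which Lemma~\ref{lem:regular} applies. Given such a history, all members of $\calS$ contribute equally to $a_i$. Since $b_{i-1}-b_i\le b_i$, we get $a_{i-1}\ge a_i\exp(-O(L^{0.8}))$.
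\end{itemize}
The steps of the first kind multiply $\log(1/a_i)$ by $O(1)$ in total, and those of the second kind add $o(L)$ in total. So $a_i\ge m^{-O(1)}$ throughout. If $i_0=0$, we have the first alternative of the theorem. Otherwise, one more application of (\ref{eq:jensen}) gives the second, with $b=b_{i_0-1}$.
\end{proof}

\section{Increasing the size by a power}\label{sec:large}
The following result is the heart of the proof. Note that the loss is polynomial in $\lambda$, which may be much smaller than $m$.

\begin{theorem}\label{th:step}
Let $0<b<b'\le1$ and $\tau=b'-b$, and condition on the history at $b'$. Suppose that $\lambda$ and $\Phi$ satisfy
$$
\lambda\ge L^{10},\qquad\lambda^{1000}\le\tau\Phi\le\lambda^{1002},\qquad1/\lambda\le b/\tau\le L^2,\qquad\xi(A_{b'})\le\lambda\Phi.
$$
Let $a$ be the conditional expectation of $\one_{\xi(A_b)\ge\Phi}\one_{y\ge0}e^{-by}$. If $a\ge e^{-L^2}$, then $\psi_{b'}(A_{b'})\ge a\lambda^{-O(1)}$.
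\end{theorem}

We first fix notation for Sections~\ref{sec:blocks}--\ref{sec:arcs}. Multiply $w$, $t$ and $\Phi$ by $\tau$, and let $G'$ be the reduction of $A_{b'}$. The Gibbs parameter at $b'$ becomes $\kappa=b'/\tau\in[1+1/\lambda,\lambda]$, and the one at $b$ becomes $\kappa-1$. Write $Z=Z_{G'}(\kappa)$. Let $A$ be the set of edges of $G'$ whose series classes lie entirely in $A_b$. Let $N'$ be the number of even subgraphs of $G'$ with $y\ge0$. We must show that
\begin{equation}\label{eq:goal}
N'\ge aZe^{\kappa t}\lambda^{-O(1)}.
\end{equation}

Let $\nu$ be the law of $(F,A)$ multiplied by $\one_{\xi(A)\ge\Phi}\one_{y\ge0}e^{-(\kappa-1)y}$. This measure has total mass $a$. By Lemma~\ref{lem:process}(b), on its support we have
\begin{equation}\label{eq:nu}
\nu(F,A)=\pi(A)e^{-(\kappa-1)t}/Z,
\end{equation}
where $\pi$ keeps each edge with probability $e^{-w_e}$. An event is \emph{negligible} if its $\nu$-mass is at most $e^{-\lambda/4}$, which is $o(a)$. It is enough for its probability to be this small. The event $y>\lambda^2$ is negligible.

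In particular, $\Pr[y\le\lambda^2]\ge a/2$. So (\ref{eq:tail}) gives $\Lambda_{G'}(1)\le\Lambda_{G'}(\kappa)/\kappa=O(\lambda\Phi)$. Define lengths $\ell_e=w_e\E_{\mu_{G',\kappa+\lambda}}[\chi_e]$. By Lemma~\ref{lem:series},
\begin{equation}\label{eq:sizes}
\sum_e\phi(w_e)=O(\lambda\Phi),\qquad\ell(G')=O(\lambda^2\Phi),\qquad\sum_e(\ell_e/w_e)^2=O(\lambda^3\Phi).
\end{equation}

Let $r=40\log\lambda$. An edge is \emph{tiny} if $w_e\le\lambda^{-13}$, \emph{large} if $w_e>r$, and \emph{medium} otherwise. There are $O(\lambda^{27}\Phi)$ medium edges and $O(\lambda\Phi)$ large edges. A \emph{block} is an even subgraph $D$ of $G'$ with
$$
\ell(D)\le8r\qquad\text{and}\qquad\sum_{e\in D}\phi(w_e)\ge\lambda^{-26}/4.
$$
Let $n_0=\lceil\lambda^{900}\rceil$.

\subsection{The case of many blocks}\label{sec:blocks}
\begin{lemma}\label{lem:blocks}
If $G'$ has $n_0$ edge-disjoint blocks, then (\ref{eq:goal}) holds.
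\end{lemma}
\begin{proof}
Let $s_i=s_i(F)$ be the signed weight of the $i$th block. Toggling a block negates its signed weight and does not affect the others. By Lemma~\ref{lem:pos}(a,d), outside a negligible event we have $|s_i|\le9r$ for all $i$, and $\sum_is_i\ge n_0\lambda^{-26}/20$. In that case at least $n_0\lambda^{-27}$ blocks are \emph{active}, meaning that $|s_i|\ge\lambda^{-27}$. Summing over active blocks only, define
$$
u(F)=\sum_{i:\,s_i>0}e^{-s_i},\qquad\qquad d(F)=|\{i:s_i<0\}|.
$$

Condition on the coset of $F$ modulo the span of the blocks. This fixes the values $|s_i|$. The signs are then independent, with odds $e^{-\kappa|s_i|}$ of being negative. Since $\kappa\ge1$, the conditional mean of $d-u$ is at most zero. By Hoeffding's inequality, $d\le u+\lambda\sqrt{n_0}$ outside a negligible event.

Call $F$ \emph{good} if all these bounds hold and $0\le y\le\lambda^2$. For good $F$ we have $u\ge e^{-9r}(n_0\lambda^{-27}-d)$, and hence $u\ge\lambda^{512}$. From the definition of $a$, we have
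\begin{equation}\label{eq:good}
\sum_{F\text{ good}}e^{y(F)}\ge\tfrac12aZe^{\kappa t}.
\end{equation}

Start a random walk at a good $F_0$. While the slack is at least $9r$, choose an active block with $s_i>0$ with probability $e^{-s_i}/u$, and toggle it. The walk stops after $j\le\lambda^{29}$ steps, at an even subgraph $F_j$ with $0\le y(F_j)<9r$. Each step changes $u$ and $d$ by at most one. So every ratio $d(F_h)/u(F_{h-1})$ is at most $1+\lambda^{-60}$, and
$$
e^{y(F_0)}\Pr[F_1,\dots,F_j\mid F_0]=e^{y(F_j)}\prod_{h=1}^j\frac1{u(F_{h-1})}\le2e^{9r}\prod_{h=1}^j\frac1{d(F_h)}.
$$
The last product is the probability of retracing the walk from $F_j$ by toggling uniformly chosen active blocks with $s_i<0$. For fixed $j$ and $F_j$, these products sum to at most one. Summing over all walks, the left side of (\ref{eq:good}) is at most $2e^{9r}(\lambda^{29}+1)N'$.
\end{proof}

\subsection{The geometry when there are few blocks}\label{sec:geometry}
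From now on, suppose that $G'$ does not have $n_0$ edge-disjoint blocks.

\begin{proposition}\label{prop:tiny}
The tiny edges have total length $O(\Phi\lambda^{-9})$.
\end{proposition}
\begin{proof}
By (\ref{eq:sizes}) and the Cauchy--Schwarz inequality, it suffices to show that $\sum w_e^2\le\Phi\lambda^{-21}$ over the tiny edges. Suppose not. Edges of weight at most $1/m$ contribute at most one to this sum. So there is a value $x\le\lambda^{-13}$ such that the number $n$ of edges with weight in $(x/2,x]$ satisfies $nx^2\ge\Omega(\Phi\lambda^{-21}/L)$.

Lemma~\ref{lem:pack} gives at least $\Phi\lambda^{-22}/x^2$ edge-disjoint even subgraphs, each containing such an edge. By (\ref{eq:sizes}), half of them have length $O(\lambda^{24}x^2)$. Merge these in groups of $\lceil\lambda^{-26}/x^2\rceil$. Each group has length $O(\lambda^{-2})$ and is a block. There are $\Omega(\lambda^4\Phi)$ groups, which exceeds $n_0$. This is a contradiction.
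\end{proof}

We view $G'$ as a metric space in which each edge $e$ is an interval of length $\ell_e$. Let $\ball(v,\rho)$ be the closed ball of radius $\rho$, which may contain parts of edges. For each medium edge $e$, fix an endpoint $v_e$; then $e\subseteq\ball(v_e,r)$. We call $e$ \emph{wide} if $\ball(v_e,10r)$ has total length more than $\lambda^6$, and \emph{narrow} otherwise. Observe that
\begin{equation}\label{eq:overlap}
\text{for any point $p$, the narrow edges $e$ with $p\in\ball(v_e,4r)$ have total length at most $\lambda^6$.}
\end{equation}
Indeed, if $e'$ is one of them, then they all lie in $\ball(v_{e'},9r)$.

The next result says that the wide edges account for almost everything which survives.

\begin{proposition}\label{prop:wide}
There is a value $\Gamma=\Theta(\Phi\lambda^{-3})$ such that, outside a negligible event, $A$ has the following property. If $P$ is any set of non-bridge edges of $A$, none of which is wide, then $\E[e^{\lambda s_P/2}\mid A]\le e^{\lambda\Gamma/2}$.
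\end{proposition}
\begin{proof}
We divide the narrow edges into three types.

\emph{Type 1: tiny edges make up length more than one in $\ball(v_e,4r)$.} Integrating (\ref{eq:overlap}) over the points of tiny edges and using Proposition~\ref{prop:tiny}, the type 1 edges have total length $O(\Phi\lambda^{-3})$.

\emph{Type 2: $\ball(v_e,4r)$ contains a cycle through a non-tiny edge.} This cycle is a sum of fundamental cycles of a shortest-path tree rooted at $v_e$. These lie in the ball and have length at most $8r$. One of them contains the non-tiny edge, and so is a block. Choose a maximal family of type 2 edges whose vertices $v_e$ are at pairwise distance more than $8r$. Its blocks are disjoint, so it has fewer than $n_0$ members. Their balls of radius $9r$ cover all type 2 edges, which thus have total length at most $n_0\lambda^6\le\Phi\lambda^{-3}$.

\emph{Type 3: all other narrow edges.} The length of a ball is the integral, over the radius, of the number of points on the sphere. So for such an edge $e$ we can fix a radius in $[3r,4r]$ whose sphere around $v_e$ has at most $\lambda^6$ points, none of which is a vertex or a local maximum of the distance. Fix a shortest path from $v_e$ to each of these points. The non-tiny edges used by this path, wholly or in part, have total weight at least $3r-1$.

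If $e$ is a non-bridge edge of $A$, then it lies on a cycle of $A$, which must leave $\ball(v_e,4r)$. Follow this cycle from $v_e$ until it first meets the sphere. This route and the fixed shortest path end along the same edge, and they differ by an even subgraph inside the ball. So they use the same non-tiny edges. Hence the following increasing event $\calE_e$ holds: one of the fixed paths has all its non-tiny edges in $A$.

Under the product distribution of Lemma~\ref{lem:process}(c), we have $\Pr[\calE_e]\le\lambda^6e^{-r}=\lambda^{-34}$. Medium edges have length $\Omega(\lambda^{-26})$ by Lemma~\ref{lem:pos}(b). So, by (\ref{eq:overlap}) applied to its two endpoints, each edge of $G'$ affects at most $h=O(\lambda^{32})$ of these events. Let $X$ be the number of events which hold. Finner's generalization of H\"older's inequality \cite{Finner} gives
$$
\E[e^{X/h}]\le\prod_e\E[\exp(\one_{\calE_e})]^{1/h}\le\exp\Bigl(\frac2h\sum_e\Pr[\calE_e]\Bigr).
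$$
By stochastic domination, $X\le O(\Phi\lambda^{-7})+h\lambda$ outside a negligible event. In that case the type 3 non-bridge edges of $A$ have total weight at most $rX\le\Phi\lambda^{-3}$.

Similarly, the total weight $Y$ of the large edges of $A$ satisfies $\E[e^{Y/4}]\le\prod_{e\text{ large}}(1+e^{-w_e/4})\le\exp(O(\Phi\lambda^{-9}))$. So $Y\le\Phi\lambda^{-3}$ outside a negligible event.

Let $E_1$ consist of the tiny edges and the edges of types 1 and 2. This set does not depend on $A$, and $\ell(E_1)=O(\Phi\lambda^{-3})$. By Lemma~\ref{lem:pos}(a) and Markov's inequality, $\E[e^{\lambda s_{E_1}/2}\mid A]\le e^{\lambda(\ell(E_1)+1)/2}$ outside a negligible event. By Lemma~\ref{lem:pos}(c), the same bound holds for every subset of $E_1$. The result follows since $s_P\le s_{P\cap E_1}+w(P\setminus E_1)$.
\end{proof}

Call the vertices $v_e$ of wide edges \emph{ports}. Choose a maximal set of ports at pairwise distance more than $20r$, and call these \emph{centers}. Their balls of radius $10r$ are disjoint, so by (\ref{eq:sizes}) there are $O(\Phi\lambda^{-4})$ centers. Assign each port $v$ to a center, and fix a path $P_v$ in $G'$ of length at most $20r$ between them. None of these choices depends on $F$ or $A$.

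\subsection{Toggling paths and repairing parity}\label{sec:arcs}
Let $n_1=\lfloor\Phi/(100\lambda^2)\rfloor$. The number of centers is $\lambda^{O(1)}$, and is at most $n_1/\lambda$. By the Moore bound, there is an absolute constant $k_0$ such that every multigraph on the centers with at least $n_1/2$ edges has a cycle of length at most $k_0$. Let $k=k_0!$. Then
\begin{equation}\label{eq:moore}
\text{every multigraph on the centers with $n_1$ edges has an even subgraph with exactly $k$ edges.}
\end{equation}
To see this, remove $kk_0$ short cycles one at a time. Some $k$ of them have a common length $i$, and we take $k/i$ of these.

Let $r'=40kr+1$. If $\nu(y\le r')\ge a/400$, then $\psi_{b'}(A_{b'})\ge e^{-r'}a/400$ and we are done. So suppose otherwise.

\begin{proposition}\label{prop:arcs}
There is a set of pairs $(F,A)$ of $\nu$-mass $\Omega(a)$, and a map $(F,A)\mapsto(F',A)$ on this set which is at most $\lambda^{O(1)}$-to-one, such that:\\
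(a) $F'\subseteq A$ and $t-r'-3kr\le w(F')\le t-r'$.\\
(b) $\partial F'$ consists of at most $2k$ ports, an even number of which are assigned to each center.
\end{proposition}
\begin{proof}
If $D$ is uniform in $\Omega(A)$, then so is $F\oplus D$. By Lemma~\ref{lem:series}(b) and averaging, we can choose $D=D(A)\in\Omega(A)$ for each $A$ so that the pairs with $s_D(F)\ge\Phi$ have $\nu$-mass at least $a/108$.

\emph{Step 1: cutting $D$ into strands.} Decompose $D$ into cycles. Discard those with no wide edge, and list the others in a fixed order. Cut each listed cycle at the ports of its wide edges, to obtain \emph{segments}. Each segment has at most two wide edges, and there are $\lambda^{O(1)}$ segments. All of this depends only on $A$.

Let $j=\lceil3\Gamma\rceil$. We apply Proposition~\ref{prop:wide} with a union bound over $\lambda^{O(\Gamma)}$ sets $P$. Outside a negligible event, the discarded cycles have total signed weight at most $2\Gamma$, and so do the non-wide edges of any $j$ or fewer segments. We keep the pairs $(F,A)$ for which these bounds hold, $s_D(F)\ge\Phi$, and $r'<y\le\lambda^2$. They have mass $\Omega(a)$.

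Call a segment \emph{rough} if its non-wide edges have signed weight more than one. There are fewer than $j$ rough segments, with total signed weight $O(r\Gamma)$. Removing them leaves some intact cycles and fewer than $j\le n_1$ paths; we call all of these \emph{strands}. The strands have total signed weight at least $\Phi/2$, and each of their segments has signed weight at most $3r$.

\emph{Step 2: finding arcs.} For $x\ge0$, an \emph{$x$-arc} is a run of consecutive segments of a strand with signed weight in $(x-3r,x]$. It may be empty, in which case it begins and ends at the same port. We can find $x$-arcs greedily: walk along a strand until the running sum first exceeds $x$, output the run before the last segment, and restart after that segment. A strand of signed weight $\sigma$ yields at least $(\sigma-x)/(x+3r)$ edge-disjoint $x$-arcs, and at least one if $\sigma>x$.

Let $y'=y-r'$. We claim that there is a run $I$ of consecutive cycles in our list (possibly empty) with $z:=y'-s_I\ge0$, together with $n_1$ edge-disjoint $(z/k)$-arcs outside $I$. Call a strand \emph{special} if it is a path, or if it is among the $n_1$ strands of largest signed weight. There are two cases.
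\begin{itemize}
\item Suppose the special strands have total signed weight at least $\Phi/4$. Take $I=\emptyset$, so that $z\le\lambda^2$. The special strands yield at least $(\Phi/4-2n_1\lambda^2)/(2\lambda^2)\ge n_1$ arcs.
\item Otherwise, the remaining strands have total signed weight at least $\Phi/4$. They are cycles, and form at most $2n_1+1$ runs in the list. One of these runs has signed weight more than $\lambda^2$. Let $I$ be its initial part, up to but excluding the first cycle which takes the running sum above $y'$. That cycle has signed weight more than $z$. So do the $n_1$ largest strands, and each of them yields an arc.
\end{itemize}

\emph{Step 3: choosing $k$ arcs.} Regard each arc as an edge between the centers of its two ends, and choose $k$ arcs by (\ref{eq:moore}). Obtain $F'$ from $F$ by toggling these arcs and the cycles of $I$. These sets are edge-disjoint subsets of $A$, so their signed weights add, to a total in $[y'-3kr,y']$. This gives (a), and (b) follows from the choice of the arcs. Given $A$, we can recover $F$ from $F'$ and the ends of $I$ and of the $k$ arcs. There are $\lambda^{O(1)}$ possibilities for these.
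\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:step}]
By Lemma~\ref{lem:blocks} and the preceding discussion, we may assume that Proposition~\ref{prop:arcs} applies. By (\ref{eq:nu}), the sum of $\pi(A)$ over all image pairs $(F',A)$ is at least $aZe^{(\kappa-1)t}\lambda^{-O(1)}$. A single set $F'$ contributes at most
$$
\pi(A\supseteq F')=e^{-w(F')}\le e^{-t}\lambda^{O(1)}
$$
to this sum. Also, there are $\lambda^{O(1)}$ possibilities for $\partial F'$. So, for some set $U$, there are at least $aZe^{\kappa t}\lambda^{-O(1)}$ distinct images $F'$ with $\partial F'=U$.

Let $P=\bigoplus_{v\in U}P_v$. Since each center occurs an even number of times, $\partial P=U$. Also $\ell(P)\le40kr=r'-1$. By Lemma~\ref{lem:pos}(a), at most $Ze^{\kappa t}e^{-\lambda/2}$ sets $F'$ have $\partial F'=U$, $w(F')\le t$ and $s_P(F')>r'$. This is less than half the number of images. For each remaining image, $F'\oplus P$ is an even subgraph of weight at most $t$, and these are distinct. This proves (\ref{eq:goal}).
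\end{proof}

\subsection{Completing the proof}
\begin{proof}[Proof of Theorem~\ref{th:main}]
We maintain a pair $(b,\Phi)$ with size $S=b\Phi\ge S_*$ and value $a=\Psi_b(\xi(A_b)\ge\Phi)$. By Theorem~\ref{th:small}, either we are already done or we can start with $a\ge m^{-O(1)}$.

Suppose that $b<1/2$ and $a\ge\exp(-L^{1.1})$. Then $S\le m^3$ by (\ref{eq:top}). Let $\lambda=S^{1/1001}\ge L^{10}$. We show how to find a new pair, of value at least $a\lambda^{-O(1)}$, which has either size at least $\lambda S$ or first coordinate at least $1/2$.

Let $b_j=b(1+j/L^2)$, and let $J$ be the least index with $b_J\ge\min\{\lambda b,1/2\}$. Then $J\le\lambda L^2$ and $b_J\le1$. Let $j^*$ be the least $j\in\{0,\dots,J\}$ with $\xi(A_{b_j})>\lambda\Phi$, or $J+1$ if there is none. Fix a value $j$ such that the event $j^*=j$ contributes at least $a/(J+2)$ to $a$. If $j=0$, we take the pair $(b,\lambda\Phi)$. Otherwise, we claim that
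\begin{equation}\label{eq:iterate}
\Psi_{b_{j-1}}\bigl(j^*=j,\ \xi(A_{b_{j-1}})\ge\Phi\bigr)\ge a\lambda^{-O(1)}.
\end{equation}

For $j=1$ this holds by the choice of $j$. For $j\ge2$, put $b'=b_{j-1}$, so that $b/L^2\le b'-b\le\lambda b$. By monotonicity of $\xi$, the event $j^*=j$ is determined by the history at $b'$, and it implies $\xi(A_{b'})\le\lambda\Phi$. Histories whose conditional contribution is below $e^{-L^2}$ account for less than half of $a/(J+2)$. Each of the other histories has $\xi(A_{b'})\ge\Phi$ and satisfies the hypotheses of Theorem~\ref{th:step}. This gives (\ref{eq:iterate}).

If $j=J+1$, we take the pair $(b_J,\Phi)$. Otherwise we take $(b_j,\lambda\Phi)$. Since $b_j/b_{j-1}\le1+L^{-2}$, by (\ref{eq:jensen}) this loses only a constant factor from (\ref{eq:iterate}).

We repeat this step until $b\ge1/2$. The values $\log S$ grow geometrically, and are at most $3L$ whenever a step is taken. Each step adds $O(\log S)$ to $\log(1/a)$, so the total increase is $O(L)$. In particular, the condition $a\ge\exp(-L^{1.1})$ is maintained. At the end, (\ref{eq:jensen}) gives $\Psi_1\ge a^2\ge m^{-O(1)}$.
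\end{proof}

\section{Applications}\label{sec:apps}
\begin{proof}[Proof of Corollary~\ref{cor:structure}]
The function $\log B$ is an infimum of affine functions, and hence is concave. With Theorem~\ref{th:main} this gives (a). Part (b) follows by applying (a) to the points $0$ and $\alpha t$. For (c), Lemma~\ref{lem:pos}(a) with $\theta=0$ bounds the number of such sets by $e^{\beta t}Z(\beta)$ for every $\beta$.
\end{proof}

\subsection{Counting and sampling}
We quote the following result.

\begin{theorem}[\cite{JS}]\label{th:js}
For any graph and any activities $x_e\in(0,1]$, there is an FPRAS for $\sum_{F\in\Omega}\prod_{e\in F}x_e$. The corresponding distribution on $\Omega$ can be sampled up to total variation distance $\eta$ in time polynomial in the input size and $\log\frac1\eta$.\footnote{The Markov chain in \cite{JS} runs on all edge sets, with a penalty for each odd-degree vertex. With penalty $1/|V|$, a sample is even with probability at least $1/e$ by Lemma~\ref{lem:pos}(a), and we condition on this event.}
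\end{theorem}

We apply it with $x_e=e^{-\beta w_e}$, rounded to polynomially many bits. We may assume $t>0$, since $N(0)=1$.

\begin{algorithm}[H]
\DontPrintSemicolon
\textbf{for} $j=0,\dots,m$ \textbf{do} estimate $e^jZ(j/t)$ within a factor of $2$\;
set $\beta=j/t$, where $j$ has the smallest estimate\;
\Repeat{$F$ is accepted}{
draw $F$ from $\mu_\beta$\;
\textbf{if} $w(F)\le t$ \textbf{then} accept $F$ with probability $e^{-\beta(t-w(F))}$\;
}
\Return{$F$}
\caption{Sampling an even subgraph of weight at most $t$.\label{alg:main}}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{th:fpras}]
Since $1\le Z(\beta)\le2^m$, the infimum defining $B(t)$ is attained with $\beta t\le m$. Rounding $\beta t$ up to an integer increases $e^{\beta t}Z(\beta)$ by a factor of at most $e$. So if Line 1 of Algorithm~\ref{alg:main} succeeds, then $e^{\beta t}Z(\beta)\le4eB(t)$.

In one trial, each even subgraph of weight at most $t$ is drawn and accepted with probability $e^{-\beta t}/Z(\beta)$. Hence the output is uniform. By Theorem~\ref{th:main}, a trial succeeds with probability
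$$
p=\frac{N(t)}{e^{\beta t}Z(\beta)}\ge\frac1{4em^C}.
$$
For sampling, we run Line 1 with failure probability $\eps/3$ and stop after $O(m^C\log\frac1\eps)$ trials. For counting, we estimate $p$ from $O(m^C/\eps^2)$ trials, and multiply by an estimate of $e^{\beta t}Z(\beta)$. In both cases, it suffices to make the sampling and rounding errors per trial small compared with $\eps$ divided by the number of trials.
\end{proof}

\subsection{Estimating all cumulative counts}
\begin{proof}[Proof of Theorem~\ref{th:blackbox}]
We use the integer-setting algorithm of \cite[Theorem 1]{HK}, over the range $0\le\beta\le\infty$ in our notation. Since $c_0=1$, its normalized counts are the counts themselves. Given $\delta$, it uses $O\bigl(\frac{m^2+m/\delta}{\eps^2}\log^2\frac m\gamma\bigr)$ samples in expectation. With probability at least $1-\gamma$, it returns values with $\hat c_x=0$ when $c_x=0$, and otherwise
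$$
|\hat c_x-c_x|\le\tfrac\eps2c_x\bigl(1+\delta/\Delta(x)\bigr)=\tfrac\eps2\bigl(c_x+\delta B(x)\bigr).
$$
Take $\delta=\frac1{(m+1)m^C}$. For $x\le t$, Theorem~\ref{th:main} gives $B(x)\le B(t)\le m^CN(t)$. Summing over $x\le t$, we get $|\sum_{x\le t}\hat c_x-N(t)|\le\eps N(t)$ for every $t$.
\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:pack}}\label{app:pack}
Some spanning forest avoids at least $n/3$ of the marked edges; unmark the rest. Call the ends of the marked edges \emph{terminals}, and regard them as extra leaves of the forest. A tree with just one marked edge gives a cycle directly. If such trees account for half the marked edges, we are done.

In any tree with at least four terminals, we can split the terminals into groups of size between $4$ and $9$ which are spanned by edge-disjoint subtrees. To do this, root the tree and take a lowest vertex with at least four remaining terminals below it. Detach its child branches one at a time until at least four terminals have been collected, and repeat. At the end, at most three terminals are left, and we merge the remaining tree with the last group.

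The marked edges form a multigraph on the $g=\Omega(n)$ groups, with degrees between $4$ and $9$. As long as at most $g/18$ vertices have been deleted, it still has at least $3g/2$ edges, and hence a cycle of length $O(L)$. So it has $\Omega(g/L)$ vertex-disjoint cycles. Routing each of them through the subtrees of its groups gives the required even subgraphs. \qed

\section{Proof of Lemma~\ref{lem:start}}\label{app:paths}
Let $\pi$ keep each edge independently with probability $e^{-w_e}$. Then $A_0$ has the law of $F\cup R$, where $F\sim\mu_1$ and $R\sim\pi$ are independent. By Lemma~\ref{lem:process}, we have $\Pr[A_0=A]=\pi(A)|\Omega(A)|/Z(1)$ and $\E[f(A_0)]=1/2$.

Call $A$ \emph{low} if $f(A)<1/4$, \emph{high} if $f(A)>3/4$, and \emph{balanced} otherwise. Deleting one edge replaces $\Omega(A)$ by a subgroup of index at most two, so it at most doubles $f$ and at most doubles $1-f$. Hence a low set and a high set cannot differ in only one edge. Let $p$ be the probability that $A_0$ is balanced. We may assume $p\le1/10$. Since $\E[f(A_0)]=1/2$, the low and high sets each have probability at most $2/3$, and hence each have probability at least $1/5$.

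Take two independent pairs $(F,R)$ and $(F',R')$. Order the edges of $F\oplus F'$ by traversing its cycles one after another, using a rule which depends only on $F\oplus F'$. Let $F_i$ and $F_i'$ be obtained from $F$ and $F'$ by toggling the first $i$ of these edges (or all of them, if there are fewer). We walk from $F\cup R$ through the sets $F_i\cup R$ to $F'\cup R$, and then change $R$ into $R'$ one coordinate at a time. This takes $2m$ steps. With probability at least $1/25$, the walk starts low and ends high, and so visits a balanced set.

Each set in the second half of the walk has the same law as $A_0$. For the first half, fix $i$. The map $(F,F')\mapsto(F_i,F_i')$ is injective and preserves the total weight, and $\partial F_i=\partial F_i'$ has at most two vertices. Summing over $F_i'$ by Lemma~\ref{lem:pos}(a) with $\theta=0$, we get $\Pr[F_i=X]\le e^{-w(X)}/Z(1)$ for every $X$. Therefore
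$$
\Pr[F_i\cup R=A]\le\frac{\pi(A)}{Z(1)}\cdot|\{X\subseteq A:|\partial X|\le2\}|\le\Bigl(1+\binom{|V|}2\Bigr)\Pr[A_0=A].
$$
Since $|V|\le2m$, a union bound over the steps gives $1/25\le O(m^3)\,p$. \qed

\small
\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}
\bibitem{AHL} N.~Alon, S.~Hoory, and N.~Linial. The Moore bound for irregular graphs. {\em Graphs Combin.}, 18(1):53--57, 2002.
\bibitem{CDKP} C.~Carlson, E.~Davies, A.~Kolla, and W.~Perkins. Computational thresholds for the fixed-magnetization Ising model. In {\em Proc. 54th STOC}, pages 1459--1472, 2022.
\bibitem{CCZ} K.~Chandrasekaran, C.~Chekuri, and W.~Zhu. Random deletion for circuits in regular matroids. arXiv:2610.33918, 2026.
\bibitem{Dyer} M.~Dyer. Approximate counting by dynamic programming. In {\em Proc. 35th STOC}, pages 693--699, 2003.
\bibitem{FGW} W.~Feng, H.~Guo, and J.~Wang. Swendsen-Wang dynamics for the ferromagnetic Ising model with external fields. arXiv:2205.01985, 2022.
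\bibitem{Finner} H.~Finner. A generalization of H\"older's inequality and some probability inequalities. {\em Ann. Probab.}, 20(4):1893--1901, 1992.
\bibitem{GrJ} G.~Grimmett and S.~Janson. Random even graphs. {\em Electron. J. Combin.}, 16(1):R46, 2009.
\bibitem{GJ} H.~Guo and M.~Jerrum. Random cluster dynamics for the Ising model is rapidly mixing. {\em Ann. Appl. Probab.}, 28(2):1292--1313, 2018.
\bibitem{GLYYZ} H.~Guo, H.~Liu, X.~Yang, Y.~Yin, and Y.~Zhang. Optimal simulated annealing for partition function estimation. arXiv:2609.20337, 2026.
\bibitem{HK} D.~G. Harris and V.~Kolmogorov. Parameter estimation for Gibbs distributions. arXiv:2007.10824; conference version in ICALP 2023.
\bibitem{Jaeger} F.~Jaeger. Flows and generalized coloring theorems in graphs. {\em J. Combin. Theory Ser. B}, 26(2):205--216, 1979.
\bibitem{JS} M.~Jerrum and A.~Sinclair. Polynomial-time approximation algorithms for the Ising model. {\em SIAM J. Comput.}, 22(5):1087--1116, 1993.
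\bibitem{Karger} D.~R. Karger. Global min-cuts in RNC, and other ramifications of a simple min-cut algorithm. In {\em Proc. 4th SODA}, pages 21--30, 1993.
\bibitem{KS} D.~G. Kelly and S.~Sherman. General Griffiths' inequalities on correlations in Ising ferromagnets. {\em J. Math. Phys.}, 9(3):466--484, 1968.
\bibitem{MS} B.~Morris and A.~Sinclair. Random walks on truncated cubes and sampling 0-1 knapsack solutions. {\em SIAM J. Comput.}, 34(1):195--226, 2004.
\bibitem{PW} M.~Pontecorvi and P.~Wollan. Disjoint cycles intersecting a set of vertices. {\em J. Combin. Theory Ser. B}, 102(5):1134--1141, 2012.
\bibitem{Streit} R.~P. Streit. Asymptotically optimal bounds for counting near-minimum circuits in regular matroids. arXiv:2611.15755, 2026.
\bibitem{Sub} A.~Subramanian. A polynomial bound on the number of light cycles in an undirected graph. {\em Inform. Process. Lett.}, 53(4):173--176, 1995.
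\end{thebibliography}
\end{document}
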